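# Extreme Liftings of Gomory Cuts That Use Both Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornuéjols, Kis and Molinaro lifted the Gomory function using one bound on the basic variable, and proved that the resulting one-parameter family is extreme for the infinite 0,1 model. We enlarge it to a family of extreme liftings that is uniformly dense among all minimal liftings and dominates every finite lifted inequality with rational data. This holds for any bounded integer variable. It also holds for any number of rows with a finite domain $S$, when the function being lifted comes from a rational maximal $S$-free simplex satisfying a spanning condition.

For one 0,1 variable we give closed-form extreme liftings that need both bounds and are not implied by split cuts. In this case, for nonnegative objectives, the cuts that use one bound at a time always yield $3/4$ of the optimum, and our liftings show that this constant is tight.

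**Keywords:** Gomory function, lifting, extreme function, bounded variable, wedge inequality, split cut

## 1 Introduction

Cornuéjols, Kis and Molinaro [7] connected the Gomory mixed integer (GMI) cut to the lopsided cut of Balas and Qualizza [3] by a one-parameter family of wedge inequalities. These use one bound on the basic variable $x$, and they are split cuts. The main theorem of [7] states that they remain extreme when $x\in\{0,1\}$.

Yıldız and Cornuéjols [15] later characterized minimal functions by a generalized symmetry condition, and proved a 2-slope theorem for $x\in\mathbb Z_+$. Basu, Hildebrand and Molinaro [5] approximated continuous strongly minimal functions by extreme ones for $x\in\mathbb Z$ and, under further hypotheses, for $x\in\mathbb Z_+$. There are versions of this result for $x\in\mathbb Z^n$ [14], with interpolation on a cyclic group [13], and for general dual feasible functions [12]. The extreme functions in these papers satisfy a single symmetry equation $\pi(r)+\pi(t-r)=1$. With two bounds there can be extreme functions that satisfy no such equation at a feasible point $t=x-f$.

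Here we treat bounded variables directly.

* We construct *staircase functions*, which include the functions of [7]. They are extreme, they are uniformly dense among the minimal liftings, and they dominate all finite rational lifted inequalities (Theorem 1). The result covers the Gomory function with arbitrary finite bounds. In several rows it covers the simplices specified in Section 2.
* For one 0,1 variable we give an explicit two-parameter family of extreme liftings. Its interior members are not implied by all one-bound cuts and all split cuts together (Theorem 2).
* For a box of any dimension and nonnegative objectives, we determine the exact worst-case loss from using one bound of each variable at a time (Theorem 3).

The construction builds on monoidal strengthening [2], the fill-in procedure [9, 10] and the geometric view of lifting in [6, 7]. We do not classify all extreme liftings.

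## 2 Setup

Let $S\subset\mathbb Z^n$ be finite and let $f\in\operatorname{conv}(S)\setminus S$. We work with the system

$$x=f+\sum_{r\in\mathbb R^n} r s_r+\sum_{r\in\mathbb R^n} r y_r,\qquad x\in S,\quad s_r\ge0,\quad y_r\in\mathbb Z_+, \tag{B(f,S)}$$

where $(s,y)$ has finite support. A pair $(\psi,\pi)$ of real functions is *valid* if every solution satisfies $\sum_r\psi(r)s_r+\sum_r\pi(r)y_r\ge1$. A valid pair is *minimal* if no other valid pair lies pointwise below it. It is *extreme* if it is not the midpoint of two distinct valid pairs. We use the same terms when $S$ is replaced by an infinite set.

Write $\pi^\circ(r)=\sup_{\varepsilon>0}\pi(\varepsilon r)/\varepsilon$. Applying subadditivity to the equation of the system gives the usual criterion:

$$\pi\text{ subadditive},\ \ \pi(0)=0,\ \ \pi^\circ\le\psi,\ \ \pi\ge1\text{ on }S-f\quad\Longrightarrow\quad(\psi,\pi)\text{ is valid}. \tag{1}$$

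Fix a simplex $K\subset\mathbb R^n$ with rational vertices whose interior contains $f$ and no point of $S$. We assume:

* every facet of $K$ has a point of $S$ in its relative interior;
* the points of $S$ on the boundary of $K$ affinely span $\mathbb R^n$.

Let $\beta(x)=(\beta_0(x),\dots,\beta_n(x))$ be the barycentric coordinates with respect to $K$, numbered in any order. Write $\beta_i(f+r)=\varphi_i+a^i\cdot r$, so that $\varphi_i>0$. The gauge of $K-f$ is

$$\bar\psi(r)=\max_{0\le i\le n}\frac{-a^i\cdot r}{\varphi_i}.$$

We call $\pi$ a *lifting*, a *minimal lifting* or an *extreme lifting* when $(\bar\psi,\pi)$ is respectively valid, minimal or extreme.

The main example is $n=1$, $S\supseteq\{0,1\}$, $0<f<1$ and $K=[0,1]$. Here we take $\beta(x)=(1-x,x)$ unless stated otherwise, and $\bar\psi(r)=\max\{r/(1-f),-r/f\}$ is the Gomory function. As in [7], B(f) denotes the system with $x\in\{0,1\}$, and IP the system with $x\in\mathbb Z$, $x\le1$. An example with $n$ rows is $S=\{0,1\}^n$, $f\in(0,1)^n$ and $K=\operatorname{conv}\{0,ne^1,\dots,ne^n\}$.

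## 3 Staircase inequalities

We represent a ray $r$ with coefficient $\tau$ by the vector

$$X(r,\tau)=(\varphi_i\tau+a^i\cdot r)_{i=0,\dots,n}.$$

The map $X$ is a linear bijection onto $\mathbb R^{n+1}$. It satisfies $X(x-f,1)=\beta(x)$, and $X(r,\tau)\ge0$ if and only if $\tau\ge\bar\psi(r)$. For $G\subseteq\mathbb R^{n+1}$ define

$$\pi_G(r)=\inf_{g\in G}\ \max_{0\le i\le n}\frac{g_i-a^i\cdot r}{\varphi_i}. \tag{2}$$

The maximum in (2) is the least $\tau$ with $g\le X(r,\tau)$. If $g=X(r',\tau')$, it equals $\tau'+\bar\psi(r-r')$. We write $g<g'$ when the inequality is strict in every coordinate.

**Proposition 1.** *Suppose that $0\in G$, that $G+G\subseteq G+\mathbb R^{n+1}_+$, and that no $g\in G$ and $x\in S$ satisfy $g<\beta(x)$. Then $\pi_G$ is a subadditive lifting, and*

$$1-\bar\psi(x-f-r)\le\pi_G(r)\le\bar\psi(r)\qquad\text{for all }r\in\mathbb R^n,\ x\in S.$$

*Proof.* The upper bound comes from $g=0$. If $g\le X(r,\tau)$, then $g\le X(x-f,\tau+\bar\psi(x-f-r))$. The last hypothesis forces $\tau+\bar\psi(x-f-r)\ge1$, which is the lower bound. In particular $\pi_G\ge1$ on $S-f$.

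If $g\le X(r,\tau)$ and $g'\le X(r',\tau')$, then some element of $G$ lies below $g+g'\le X(r+r',\tau+\tau')$. So $\pi_G$ is subadditive. With $\pi_G\le\bar\psi$ this gives $\pi_G(0)=0$, and (1) applies. $\square$

### 3.1 Choosing $G$

We will see in Section 4.1 that minimality is governed by the identity

$$\pi(r)+\min_{x\in S}\pi(x-f-r)=1\qquad\text{for all }r\in\mathbb R^n. \tag{3}$$

To obtain it, we place all coordinates of $G$ except one on a grid. Call a positive integer $q$ a *denominator* if $q\beta(x)$ is integral for every $x\in S$. Given such a $q$, set

$$j^x=(q\beta_1(x)-1,\dots,q\beta_n(x)-1)\in\mathbb Z^n.$$

A function $h:\mathbb Z^n\to\mathbb R$ is *balanced* if it is subadditive, is nonincreasing in each coordinate, has $h(0)=0$, and satisfies

$$h(j)+\min_{x\in S}\{h(j^x-j)-\beta_0(x)\}=0\qquad\text{for all }j\in\mathbb Z^n. \tag{4}$$

The *staircase function* $\pi_h$ of a balanced $h$ is the function (2) for $G=\{(h(j),j/q):j\in\mathbb Z^n\}$. Every denominator and every numbering of the barycentric coordinates is allowed.

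**Proposition 2.** *A staircase function is a subadditive lifting, is at most $\bar\psi$, and satisfies (3). On every bounded set it is piecewise linear, with gradients among the vectors $-a^i/\varphi_i$.*

*Proof.* Taking $j=0$ in (4) gives $h(j^x)\ge\beta_0(x)$ for all $x\in S$. If $(h(j),j/q)<\beta(x)$, then $j\le j^x$, and so $h(j)\ge h(j^x)\ge\beta_0(x)$, a contradiction. Hence Proposition 1 applies.

Let $r$ range over a bounded set, and choose $C$ with $|\pi_h|<C$ there. If $j_i$ is large, term $i$ of the maximum in (2) exceeds $C$, so $j$ can be ignored. If $j_i$ is very negative, increasing it by one keeps term $i$ below $-C$ and does not increase term $0$, so it does not increase the maximum. Thus finitely many $j$ suffice on the bounded set. This proves the last assertion.

The left side of (3) is at least 1 by subadditivity and validity. For the reverse inequality, let $\tau=\pi_h(r)$ and $\xi=X(r,\tau)$. Choose $j\in\mathbb Z^n$ with

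$$j_i/q<\xi_i\le(j_i+1)/q\qquad(i=1,\dots,n).$$

For this $j$, terms $1,\dots,n$ in (2) are smaller than $\tau$. So term $0$ is at least $\tau$, that is, $h(j)\ge\xi_0$. Let $x$ attain the minimum in (4), and put $j'=j^x-j$. Then

$$h(j')=\beta_0(x)-h(j)\le\beta_0(x)-\xi_0,\qquad \frac{j'_i}{q}=\beta_i(x)-\frac{j_i+1}{q}\le\beta_i(x)-\xi_i.$$

Since $\beta(x)-\xi=X(x-f-r,1-\tau)$, we get $\pi_h(x-f-r)\le1-\tau$. $\square$

### 3.2 One 0,1 variable

For B(f) and $q=1$, condition (4) reads $h(j)+\min\{h(-j),h(-1-j)-1\}=0$. The linear function $h(j)=-\sigma j$ is balanced for every $\sigma\ge1$, and it gives

$$\pi_h(r)=\min_{j\in\mathbb Z}\max\Big\{\frac{r-\sigma j}{1-f},\frac{j-r}{f}\Big\}.$$

With $\sigma=\frac{1-\alpha(1-f)}{\alpha f}$ and $\alpha\in(0,1]$, this is the wedge function $\bar\pi_\alpha$ of [7].

Now exchange $\beta_0$ and $\beta_1$, which leaves condition (4) unchanged. The function with $h(j)=0$ for $j\ge0$ and $h(j)=1$ for $j<0$ is balanced. It gives the lopsided function $\bar\pi_0(r)=\min\{\bar\psi(r),(1-r)/f\}$. So the whole family of [7] consists of staircase functions with $q=1$.

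We next define a family that uses both bounds. For $\lambda,\mu\in[0,1]$, the interval

$$J=[-f-\mu(1-f),\ 1-f+\lambda f]$$

has length $\omega=1+\lambda f+\mu(1-f)$. The *double wedge function* $\pi_{\lambda,\mu}$ copies the GMI function on $J$ and repeats it:

$$\pi_{\lambda,\mu}(r)=\min\Big\{\frac{r-\lfloor r\rfloor}{1-f},\frac{\lceil r\rceil-r}{f}\Big\}\ \ (r\in J),\qquad \pi_{\lambda,\mu}(r+\omega)=\pi_{\lambda,\mu}(r)+\mu-\lambda\ \ (r\in\mathbb R).$$

The case $\mu=0$ is the wedge function with $\alpha=1/(1+\lambda f)$. For $f=\lambda=\mu=\frac12$, the function has period $\frac32$ and interpolates the values $0,1,\frac12,1,0$ at $0,\frac12,\frac34,1,\frac32$.

**Proposition 3.** *For all $\lambda,\mu\in[0,1]$, the function $\pi_{\lambda,\mu}$ is a subadditive lifting for B(f), is at most $\bar\psi$, and satisfies (3).*

*Proof.* Take $\beta(x)=(1-x,x)$ and

$$g=(-1-\lambda,1+\mu)=X(\omega,\mu-\lambda),\qquad p=(-\lambda,1),\qquad G=\mathbb Zg+\{0,p\}.$$

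Since $2p\ge g$, we have $G+G\subseteq G+\mathbb R^2_+$. Every nonzero element of $G$ has a coordinate that is at least 1. So no element is strictly below $(1,0)$ or $(0,1)$, and Proposition 1 applies. Also $G+g=G$, so $\pi_G(r+\omega)=\pi_G(r)+\mu-\lambda$.

The points $-f,0,1-f$ cut $J$ into four pieces, on which $\pi_{\lambda,\mu}$ equals

$$\frac{1+r}{1-f},\qquad-\frac rf,\qquad\frac r{1-f},\qquad\frac{1-r}f.$$

These are the values contributed to (2) by $p-g$, $0$, $0$ and $p$ respectively. Hence $\pi_G\le\pi_{\lambda,\mu}$ on $J$.

For $r\in J$, let $t=-f$ if $r\le0$ and $t=1-f$ otherwise. The four formulas give $\pi_{\lambda,\mu}(r)=1-\bar\psi(t-r)$. Therefore

$$1\le\pi_G(r)+\pi_G(t-r)\le\pi_{\lambda,\mu}(r)+\bar\psi(t-r)=1.$$

So $\pi_G=\pi_{\lambda,\mu}$ and (3) both hold on $J$. They extend to $\mathbb R$ by translation through multiples of $\omega$. $\square$

## 4 Strength of the liftings

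We now state our main result. By Section 3.2, its first part contains Theorem 1 of [7].

**Theorem 1.** *Let $S$, $f$ and $K$ be as in Section 2.*

1. *Every staircase function is an extreme lifting for B(f,S).*
2. *For every minimal lifting $\pi$ and every denominator $q$, there is a staircase function $\pi_h$ with denominator $q$ such that*
$$\sup_{r\in\mathbb R^n}|\pi_h(r)-\pi(r)|\le\frac1{q\min_i\varphi_i}.$$
3. *Let $f$ be rational, let $R\subset\mathbb Q^n$ be finite, and let $d\in\mathbb Q^R$. Suppose that $\sum_r\bar\psi(r)s_r+\sum_{r\in R}d_ry_r\ge1$ holds for all solutions with $y$ supported on $R$. Then some staircase function satisfies $\pi_h(r)\le d_r$ for all $r\in R$.*

The second result concerns B(f). An *instance* is a system with a finite list of continuous and integer columns, repetitions allowed. We regard $x$ as an affine function of $(s,y)$. For an instance of B(f), let $P^\le$ and $P^\ge$ be the convex hulls of the solutions obtained when $x\in\{0,1\}$ is relaxed to $x\in\mathbb Z$, $x\le1$, and to $x\in\mathbb Z$, $x\ge0$, respectively. The points of

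$$P=P^\le\cap P^\ge$$

satisfy every cut that uses at most one of the bounds.

**Theorem 2.** *Let $0<f<1$. For all $\lambda,\mu\in[0,1]$, the function $\pi_{\lambda,\mu}$ is an extreme lifting for B(f). If $0<\lambda,\mu<1$, there is an instance with three integer columns in which its inequality cuts off a point of $P$. This point satisfies every split inequality of the instance.*

We prove minimality first, then extremality, and then the remaining assertions.

### 4.1 Minimality

The next lemma will be used both on $\mathbb R^n$ and on the grid. Let $H$ be $\mathbb R^n$ or $\mathbb Z^n$, let $T\subset H$ be finite and nonempty, and let $w\in\mathbb R^T$. Call $h:H\to\mathbb R$ *feasible* if it is subadditive, is bounded above on bounded sets, has $h(0)=0$, and satisfies $h(t)\ge w_t$ for all $t\in T$.

We use Kaufman's sandwich theorem [11]: if a real superadditive function on an abelian group lies below a real subadditive function, then an additive function lies between them.

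**Lemma 1.** *A feasible function satisfying*

$$h(r)+\min_{t\in T}\{h(t-r)-w_t\}=0\qquad\text{for all }r\in H \tag{5}$$

*has no other feasible function below it.*

*Moreover, let $h_0$ be feasible, and suppose that every linear function $c\cdot r$ lying below $h_0$ satisfies $c\cdot t\le w_t$ for some $t\in T$. Then some feasible $h\le h_0$ satisfies (5), together with $c\cdot r\le h(r)\le c\cdot r+\gamma$ for suitable $c\in\mathbb R^n$ and $\gamma\ge0$.*

*Proof.* If $h'\le h$ are feasible, then

$$h'(r)\ge w_t-h'(t-r)\ge w_t-h(t-r)\qquad(t\in T).$$

This proves the first assertion. It also shows that the infimum of a chain of feasible functions below $h_0$ is finite, and hence feasible. By Zorn's lemma there is a minimal feasible $h\le h_0$.

The function $-h(-r)$ is superadditive and lies below $h$, so $h$ has an additive minorant. This minorant is bounded above on bounded sets, so it is a linear function $c\cdot r$. Put $\gamma=\max_t(w_t-c\cdot t)$, which is nonnegative by hypothesis. Since $h(r)\ge c\cdot r$ and $\gamma\ge0$, the function $\min\{h(r),c\cdot r+\gamma\}$ is subadditive and vanishes at 0. It is feasible by the choice of $\gamma$. Minimality gives $h(r)\le c\cdot r+\gamma$.

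The left side of (5) is nonnegative. Suppose that it equals $\varepsilon>0$ at some $r$, and put $\eta=h(r)-c\cdot r$. If $\eta=0$, a point $t$ attaining $\gamma$ gives $h(r)+h(t-r)\le c\cdot t+\gamma=w_t$, which is impossible. So $\eta>0$. For all integers $m\ge1$ and all $t\in T$,

$$mh(r)+h(t-mr)-w_t\ \ge\ \max\{\varepsilon,\ m\eta-\gamma\}\ \ge\ m\delta,\qquad\text{where }\delta=\frac{\varepsilon\eta}{\varepsilon+\gamma}>0. \tag{6}$$

The bound $\varepsilon$ follows from $h(t-r)\le(m-1)h(r)+h(t-mr)$, and the bound $m\eta-\gamma$ from the linear minorant. The last inequality follows by comparing $m$ with $(\varepsilon+\gamma)/\eta$.

Define

$$h'(z)=\inf_{m\in\mathbb Z_+}\{m(h(r)-\delta)+h(z-mr)\}\le h(z).$$

By (6) and the feasibility of $h$, we have $h'(z)\ge w_t-h(t-z)$ for all $t\in T$. So $h'$ is finite and $h'(t)\ge w_t$. It is subadditive by construction, and therefore $h'(0)=0$. Thus $h'$ is feasible. But $h'(r)\le h(r)-\delta$, contradicting minimality. $\square$

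The next statement should be compared with the generalized symmetry condition of [15], which involves a supremum over all multiples of $r$. For finite $S$ in the mixed model, a single copy of $r$ suffices. The relation $\psi=\pi^\circ$ goes back to Johnson [10].

**Lemma 2.** *The following hold for B(f,S).*

1. *Below every valid pair there is a minimal one.*
2. *A pair $(\psi,\pi)$ is minimal if and only if $\pi$ is subadditive, $\pi(0)=0$, (3) holds and $\psi=\pi^\circ$. In that case $\psi$ is sublinear, and $c\cdot r\le\pi(r)\le c\cdot r+\gamma$ for some $c$ and $\gamma$.*
3. *A function $\pi$ is a minimal lifting if and only if it is subadditive, is at most $\bar\psi$, and satisfies (3). Below every lifting there is a minimal lifting.*

*Proof.* We use Lemma 1 with $H=\mathbb R^n$, $T=S-f$ and all $w_t=1$. Its hypothesis on linear functions holds because $0\in\operatorname{conv}(T)$. Note that $\pi^\circ$ is sublinear whenever it is finite and $\pi$ is subadditive with $\pi(0)=0$.

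Given a valid pair $(\psi,\pi)$, let

$$\pi^*(z)=\inf\Big\{\sum_r\psi(r)s_r+\sum_r\pi(r)y_r\ :\ \sum_r r(s_r+y_r)=z\Big\},$$

where $s\ge0$ and the integral $y\ge0$ have finite support. Validity gives $\pi^*(z)\ge1-\pi(t-z)$ and $\pi^*(t)\ge1$ for $t\in T$. Also $\pi^*$ is subadditive, $\pi^*(0)=0$, $\pi^*\le\pi$ and $(\pi^*)^\circ\le\psi$. The continuous columns $\pm e^i$ show that $\pi^*$ is bounded above on bounded sets. Thus $\pi^*$ is feasible.

Lemma 1 gives a feasible $h\le\pi^*$ satisfying (3) and the two linear bounds. By (1), $(h^\circ,h)$ is a valid pair below $(\psi,\pi)$. If $(\psi,\pi)$ is minimal, it equals $(h^\circ,h)$ and has all the properties in part 2.

Conversely, let $(\psi,\pi)$ satisfy the conditions of part 2. It is valid by (1). The function $\pi$ is feasible, since it lies below the continuous function $\psi$. If $(\psi_1,\pi_1)\le(\psi,\pi)$ is valid, Lemma 1 gives $\pi_1^*=\pi$. Hence $\pi_1=\pi$ and $\psi_1\ge\pi^\circ=\psi$. This proves part 2, and part 1 follows by taking $(h^\circ,h)$.

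For part 3, it suffices to show that a sublinear $\psi\le\bar\psi$ with $\psi\ge1$ on $S-f$ equals $\bar\psi$. On the cone over a facet of $K-f$, the function $\bar\psi-\psi$ is concave and nonnegative. By our assumption on the facets, it vanishes at an interior point of this cone. So it vanishes on the whole cone. $\square$

By Propositions 2 and 3, staircase functions and double wedge functions are minimal liftings.

### 4.2 Extremality

The following lemma is in the spirit of the slope theorems of [9, 4, 15].

**Lemma 3.** *A minimal lifting $\pi$ whose gradient belongs almost everywhere to $\{-a^i/\varphi_i:0\le i\le n\}$ is extreme.*

*Proof.* Let $(\bar\psi,\pi)$ be the midpoint of valid pairs $(\psi_1,\pi_1)$ and $(\psi_2,\pi_2)$. Both pairs are minimal, since lowering either would lower the midpoint. In particular $\psi_1$ and $\psi_2$ are sublinear. Their sum is linear on the cone over each facet of $K-f$, so each of them is linear there.

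Let $c_0+c\cdot r$ be the affine function that agrees with $\psi_1$ at the vertices of $K-f$. Then $\psi_1(r)=c_0\bar\psi(r)+c\cdot r$, because both sides are linear on each of these cones and agree on its generators.

If $x\in S$ lies on the boundary of $K$, then $\psi_1(x-f)$ and $\psi_2(x-f)$ are at least 1 and have average 1. So $c_0+c\cdot(x-f)=1$. These points affinely span $\mathbb R^n$, whence $c_0=1$ and $c=0$. Thus $\psi_1=\psi_2=\bar\psi$.

For $k=1,2$ we now have $\pi_k(r+z)-\pi_k(r)\le\pi_k(z)\le\bar\psi(z)$. So $\pi_k$ is Lipschitz. Its gradient exists almost everywhere and lies in the polar of $K-f$, which is the simplex with vertices $-a^i/\varphi_i$. The average of the two gradients is almost everywhere a vertex, so $\nabla\pi_1=\nabla\pi_2$ almost everywhere. Both functions vanish at 0, and hence they coincide. $\square$

This proves part 1 of Theorem 1 and the first assertion of Theorem 2.

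### 4.3 Completeness

**Lemma 4.** *Let $\pi$ be a minimal lifting and $q$ a denominator. There is a staircase function $\pi_h$ with denominator $q$ such that $\pi_h\le\pi+1/(q\min_i\varphi_i)$, and such that $\pi_h(r)\le\tau$ whenever $\tau\ge\pi(r)$ and $qX(r,\tau)$ is integral.*

*Proof.* Let $M=\{X(r,\tau):\tau\ge\pi(r)\}$. Since $\pi$ is subadditive and at most $\bar\psi$, the set $M$ is closed under addition and contains $\mathbb R^{n+1}_+$. Take $c$ and $\gamma$ from Lemma 2, and define $\ell\ne0$ by $\ell\cdot X(r,\tau)=\tau-c\cdot r$. Then

$$\{\xi:\ell\cdot\xi\ge\gamma\}\ \subseteq\ M\ \subseteq\ \{\xi:\ell\cdot\xi\ge0\}. \tag{7}$$

In particular $\ell\ge0$. Number the barycentric coordinates so that $\ell_0>0$, and set

$$h_0(j)=\inf\{\xi_0:(\xi_0,j/q)\in M\}\qquad(j\in\mathbb Z^n).$$

By (7), $h_0$ is finite. It is subadditive and nonincreasing, and $h_0(0)=0$.

We also have $h_0(j^x)\ge\beta_0(x)$ for $x\in S$. Otherwise an element of $M$ would be strictly below $\beta(x)$. Then $X(x-f,\tau)\in M$ for some $\tau<1$, contradicting validity.

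Thus $h_0$ is feasible for $H=\mathbb Z^n$, $T=\{j^x:x\in S\}$ and $w_{j^x}=\beta_0(x)$. Choose $x\in S$ in the relative interior of the facet $\beta_0=0$. Then $j^x\ge0$, so $h_0(j^x)\le0=\beta_0(x)$. This verifies the hypothesis of Lemma 1 on linear minorants.

We obtain a feasible $h\le h_0$ satisfying (4). It is nonincreasing because it is subadditive and $h(e^i)\le h_0(e^i)\le0$. So $h$ is balanced.

Finally, let $\tau\ge\pi(r)$, $\xi=X(r,\tau)$ and $j_i=\lceil q\xi_i\rceil$ for $i\ge1$. Then $(\xi_0,j/q)\in M$, so $h(j)\le\xi_0$. Using this $j$ in (2) gives

$$\pi_h(r)\le\tau+\max_{1\le i\le n}\frac{j_i/q-\xi_i}{\varphi_i},$$

which proves both assertions. $\square$

*Proof of Theorem 1, parts 2 and 3.* Let $\pi_h$ be given by Lemma 4, and let $\varepsilon=1/(q\min_i\varphi_i)$. Given $r$, choose $x$ attaining the minimum in (3) for $\pi$. Then

$$\pi_h(r)\ge1-\pi_h(x-f-r)\ge1-\pi(x-f-r)-\varepsilon=\pi(r)-\varepsilon.$$

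This proves part 2.

For part 3, the function equal to $d$ on $R$ and to $\bar\psi$ elsewhere is a lifting, because integer variables outside $R$ can be treated as continuous. Take a minimal lifting below it. The vectors $X(r,d_r)$, $r\in R$, are rational. Apply Lemma 4 with a denominator $q$ that makes all the vectors $qX(r,d_r)$ integral. $\square$

### 4.4 One-bound cuts and split cuts

In this subsection $n=1$ and $S=\{0,1\}$. We first show that the persistence of extremality found in [7] for wedges holds for every extreme function of IP.

**Proposition 4.** *Every pair that is extreme for IP is extreme for B(f).*

*Proof.* If $\pi$ is subadditive, $\pi(1-f)\ge1$ and $\pi(1)\le0$, then

$$\pi(1-f-k)\ge\pi(1-f)-k\pi(1)\ge1\qquad(k\in\mathbb Z_+). \tag{8}$$

So a minimal pair for B(f) with $\pi(1)\le0$ is valid for IP.

Let $(\psi,\pi)$ be extreme for IP. It is minimal for IP, since a valid pair below it could be reflected about it. Setting $y_1=0$ in a solution of IP gives another solution, so minimality forces $\pi(1)\le0$. Any minimal pair for B(f) below $(\psi,\pi)$ is then valid for IP. Hence $(\psi,\pi)$ is itself minimal for B(f).

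Subadditivity gives $\pi(1-f)\le\pi(-f)\le\pi(-1-f)$. Identity (3) at $r=0$ then gives $\pi(1-f)=1$. Suppose that $\pi(1)<0$. For small $\varepsilon>0$, the two distinct pairs

$$\Big((1\pm\varepsilon)\psi(r)\mp\frac{\varepsilon r}{1-f},\ \ (1\pm\varepsilon)\pi(r)\mp\frac{\varepsilon r}{1-f}\Big)$$

are valid for IP by (1) and (8), contradicting extremality. So $\pi(1)=0$, and (3) at $r=1$ gives $\pi(-f)=1$.

Now write $(\psi,\pi)$ as the midpoint of pairs $(\psi_k,\pi_k)$, $k=1,2$, that are valid for B(f). These pairs are minimal, and $\pi_k(1-f)=\pi_k(-f)=1$. Subadditivity gives $\pi_k(1)\ge0$, and so $\pi_k(1)=0$. Both pairs are therefore valid for IP, and they coincide. $\square$

Theorem 2 shows that the converse fails, even if the reflection $x\mapsto1-x$ is allowed.

For an instance of B(f), let $LP=\{(s,y)\ge0:0\le x\le1\}$. A *split inequality* is an inequality valid for $LP\cap(\{z\le k\}\cup\{z\ge k+1\})$, where $k\in\mathbb Z$ and $z$ is an integer combination of $x$ and the integer variables. For rational data the next lemma follows from the results of Andersen, Cornuéjols and Li [1]. We give a direct proof.

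**Lemma 5.** *Every point of $P$ satisfies every split inequality.*

*Proof.* Let $w\in P\subseteq LP$. We may assume that $z(w)=k+\rho$ with $0<\rho<1$. Consider the convex set of pairs $(p,p')$ of nonnegative vectors with

$$z(p)=k,\qquad z(p')=k+1,\qquad w=(1-\rho)p+\rho p'.$$

Since $w\in P^\le$, some such pair has $x\le1$ at both points. Since $w\in P^\ge$, some such pair has $x\ge0$ at both points.

The value $x(p)$ determines $x(p')$ affinely. So these two conditions say that $x(p)$ belongs to closed intervals $I_1$ and $I_2$ respectively, and both intervals contain $x(w)$. The attainable values of $x(p)$ form an interval that meets $I_1$ and $I_2$, and it therefore meets $I_1\cap I_2$. The corresponding points $p,p'$ lie in $LP$ and satisfy the disjunction. $\square$

*Proof of Theorem 2.* Extremality was proved in Section 4.2. Let $0<\lambda,\mu<1$ and $\nu=1-f+\lambda f$. Take the continuous columns $\pm1$ and the integer columns $\nu,\omega,-\omega$. The integer columns have cut coefficients $1-\lambda$, $\mu-\lambda$ and $\lambda-\mu$. The following five solutions satisfy the cut with equality.

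| $x$ | $s_1$ | $s_{-1}$ | $y_\nu$ | $y_{-\omega}$ | $y_\omega$ |
|---|---|---|---|---|---|
| 1 | $1-f$ | 0 | 0 | 0 | 0 |
| 0 | 0 | $f$ | 0 | 0 | 0 |
| 1 | 0 | $\lambda f$ | 1 | 0 | 0 |
| 0 | $\mu(1-f)$ | 0 | 1 | 1 | 0 |
| 1 | $1-f$ | 0 | 0 | 1 | 1 |

Their $(s,y)$ parts are linearly independent. So they span a simplex $\Delta\subseteq P$ of full dimension in the hyperplane of the cut.

The vector $g$ in the proof of Proposition 3 satisfies $-g<(2,-1)=\beta(-1)$. By the remark after (2), this means that $\lambda-\mu+\bar\psi(-1-f+\omega)<1$. Hence setting $y_{-\omega}=1$ and using one continuous variable to reach $x=-1$ gives a point of $P^\le$ that violates the cut. In the same way, $g<(-1,2)=\beta(2)$ gives a violating point of $P^\ge$.

The convex hull of $\Delta$ with either of these points contains all violating points sufficiently near the barycenter of $\Delta$. Such points lie in $P$, and Lemma 5 completes the proof. $\square$

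These functions satisfy neither of the two classical symmetry equations. Symmetry about $1-f$ would give $\pi(1)=1-\pi(-f)=0$, and hence validity for IP by (8). Symmetry about $-f$ is excluded by reflection.

## 5 Worst-case comparison

The experiments in [7] found no average gain from wedge cuts over GMI cuts. We close by computing how much the joint use of both bounds can gain in the worst case, measured in the manner of Goemans [8].

Let $S=\prod_{i=1}^n\{0,\dots,u_i\}$ with positive integers $u_i$, and let $V$ be the set of vertices of this box. For $v\in V$, let $S_v$ be the set of integer points satisfying the $n$ bounds that are tight at $v$. For an instance, let $P$ be the intersection over $v\in V$ of the convex hulls of the solutions with $x\in S_v$. For $S=\{0,1\}$ this is the set $P$ of Section 4.

Given a feasible instance and nonnegative costs on $(s,y)$, let $z^*$ be the infimum of the cost over the solutions with $x\in S$. Let $z_P$ be its infimum over $P$.

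**Theorem 3.** *Let*

$$\theta=\max\Big\{0,\ 1-\sum_{i=1}^n\frac{u_i}{2u_i+2}\Big\}.$$

*Every feasible instance with nonnegative costs satisfies $z_P\ge\theta z^*$. For every $\varepsilon>0$ there is such an instance, with rational data and a suitable $f$, for which $z^*\ge1$ and $z_P\le\theta+\varepsilon$.*

*For $S=\{0,1\}$, where $\theta=3/4$, the instance can be chosen with $f=1/2$ and so that a single staircase lifting of the Gomory function raises the linear programming bound to at least 1.*

*Proof.* A point of $P$ has $0\le x\le u$. Choose $v\in V$ with $|x_i-v_i|\le u_i/2$ for all $i$ at this point. Let $\delta_i(x)$ be $x_i$ if $v_i=0$, and $u_i-x_i$ otherwise. Every solution with $x\in S_v$ satisfies the linear inequality

$$\text{cost}\ \ge\ z^*\Big(1-\sum_i\frac{\delta_i(x)}{u_i+1}\Big).$$

Indeed, the right side is at most $z^*$ when $x\in S$, and at most 0 otherwise. Applying this inequality to the chosen point, whose cost is nonnegative, gives $z_P\ge\theta z^*$.

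We turn to tightness. Let $N$ be a common multiple of the numbers $2u_i+2$, and write $[N]=\{1,\dots,N\}$. Choose sets $E_i\subset[N]$ of sizes $Nu_i/(2u_i+2)$ whose union is as large as possible. The complement $I$ of their union has size $\theta N$. For $v\in V$ and $k\in[N]$ define $x^{v,k}\in S_v$ by

$$x^{v,k}_i=\begin{cases}v_i&k\notin E_i,\\ u_i+1&k\in E_i,\ v_i=0,\\-1&k\in E_i,\ v_i=u_i.\end{cases}$$

For each $v$ these $N$ points have average $u/2$. Moreover $x^{v,k}\in S$ exactly when $k\in I$.

Let $m=|V|$. We use one integer variable for each $\kappa\in[N]^V$. The *slice* $y^{v,k}$ is the indicator vector of $\{\kappa:\kappa_v=k\}$. Let $\mathcal L$ be the linear span of the slices.

**Claim.** *Every nonnegative integer vector in $\mathcal L$ is a sum of slices.*

Write such a vector as $y_\kappa=\sum_v b_v(\kappa_v)$, and fix $v_0\in V$. By moving constants between the $b_v$, we may assume that $\min_kb_v(k)=0$ for $v\ne v_0$. Then each $b_{v_0}(k)$ is an entry of $y$, and every other $b_v(k)$ is a nonnegative difference of two entries. All are nonnegative integers, which proves the claim.

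Fix a large integer $L$ and take $f=e^1/(L+1)$. Define the integer columns

$$r_\kappa=N^{1-m}\Big(\frac u2-f+\sum_{v\in V}\big(x^{v,\kappa_v}-\frac u2\big)\Big)+W_\kappa e^1,$$

where $W$ is an integer vector orthogonal to $\mathcal L$. For any such $W$,

$$f+\sum_\kappa r_\kappa y^{v,k}_\kappa=x^{v,k}. \tag{9}$$

There are finitely many integer vectors $y\notin\mathcal L$ with $\|y\|_1\le L$. Each defines a nonzero linear form on the rational subspace $\mathcal L^\perp$, so we can choose $W$ with $W\cdot y\ne0$ for all of them. After multiplying $W$ by a large integer, $f+\sum_\kappa r_\kappa y_\kappa$ is at $\ell_1$-distance at least 1 from $S$ for each such $y$.

Give $y_\kappa$ the cost $1/L$, increased by $|I|^{1-m}$ when $\kappa\in I^V$. Every slice with $k\in I$ then costs at least 1. Add continuous columns $\pm e^i$ of cost $L+1$, which make the instance feasible.

The point with $s=0$ and all $y_\kappa=1/N$ is, for every $v$, the average of the slices $y^{v,k}$. By (9) it lies in $P$. Its cost is $\theta+N^{m-1}/L$, which is at most $\theta+\varepsilon$ for large $L$.

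Suppose that a solution with $x\in S$ costs less than 1. Then $\|y\|_1<L$, and $\hat x=f+\sum_\kappa r_\kappa y_\kappa$ is at $\ell_1$-distance less than $1/(L+1)$ from $S$. So $y\in\mathcal L$. By the claim, $y$ is a sum of $d<L$ slices, and all of them have $k\notin I$.

If $d=1$, then $\hat x$ is an integer point outside $S$. If $d\ne1$, then (9) gives $\hat x_1\in\mathbb Z-(d-1)/(L+1)$, so $\hat x_1$ is at distance at least $1/(L+1)$ from $\mathbb Z$. Both cases are impossible. Hence $z^*\ge1$.

For $S=\{0,1\}$, repeat the construction with $f=1/2$, and give the continuous columns $\pm1$ their Gomory coefficient 2 as cost. The bound on $z_P$ is unchanged. A solution of cost less than 1 now has $\hat x$ at distance less than $1/2$ from $\{0,1\}$. As before, $y$ is a sum of slices with $k\notin I$. These slices have $x^{v,k}\in\{-1,2\}$, so $\hat x\in\frac12+\frac32\mathbb Z$. No point of this set is at distance less than $1/2$ from $\{0,1\}$.

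Thus the inequality "cost $\ge1$" is valid, and it has the form required in part 3 of Theorem 1 (for a repeated column, use its smallest cost). We obtain a staircase function whose coefficients are at most the costs. Its cut gives the bound 1. $\square$

For $S=\{0,1\}^n$ the constant is $\max\{0,1-n/4\}$. With one row, a single extreme lifting of the Gomory function can therefore beat all one-bound cuts and all split cuts together by a factor arbitrarily close to $4/3$, and no larger factor is possible. From four rows on, the cuts that use one bound of each variable give no constant-factor guarantee.
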